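# The Cost of Support Identification in $\ell_0$-Regularized Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton methods for $\ell_0$-regularized optimization converge quadratically once they have found the support of a $\tau$-stationary point. We determine how long finding it must take. Let the loss on $\mathbb R^n$ be $L$-smooth and strongly convex with condition number $\kappa>1$. For every integer $k\ge1$ and every fixed $\tau$ with $\kappa^{-k}<\tau L<\kappa^{1-k}$, the deterministic oracle complexity of this task is $n^{1/k+o(1)}$. The upper bound is attained by a Newton method that lowers $\tau$ in $k$ phases and then converges quadratically. The lower bound holds even for methods that see all derivatives and can minimize the loss exactly over any coordinate subspace. In particular, no constant $\tau$ permits deterministic identification in polylogarithmically many steps, however close $\kappa$ is to one.

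**Keywords:** $\ell_0$-regularized optimization, $\tau$-stationary point, Newton method, support identification, oracle complexity

**Mathematical Subject Classification:** 65K05 · 90C26 · 90C60 · 68Q17

## 1 Introduction

A standard way to obtain sparse solutions in signal processing and statistics is to charge a fixed price for each nonzero entry. This leads to the problem

$$\min_{x\in\mathbb R^n}\ f(x)+\lambda\|x\|_0, \tag{1.1}$$

where $\lambda>0$ and $\|x\|_0$ is the size of the support of $x$. We take $f$ from the class $\mathcal F_n$ of twice continuously differentiable functions with $\ell I\preceq\nabla^2f\preceq LI$, where $0<\ell<L$, and write $\kappa:=L/\ell$.

Many algorithms for (1.1) look for a *$\tau$-stationary point*, that is, a fixed point of the proximal gradient map with step $\tau$. The condition becomes stronger as $\tau$ grows, and global minimizers satisfy it whenever $\tau<1/L$. Once the support of such a point is known, only a well-conditioned convex problem remains. This paper concerns the cost of finding the support.

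### 1.1 Selective Literature Review

**(a) First-order methods.** This notion of stationarity is studied by Beck and Eldar [5] and by Beck and Hallak [6]. Convergence of iterative hard thresholding is treated in [1, 7, 13]. The closest complexity result is due to Lu [13]: for $\tau<1/L$, the number of support changes is at most the initial objective gap divided by $(1-\tau L)\lambda$. This is $O(n)$ when the gap is $O(n\lambda)$.

**(b) Second-order methods.** The active set methods of [11, 12] have recovery guarantees for least squares under assumptions on the design matrix and the signal. For general losses, Zhou, Pan and Xiu [17] apply Newton's method to an equation describing $\tau$-stationarity. For $\tau$ of order at most $1/n$, they establish finite identification of the working index set and eventual quadratic convergence. They do not bound the identification time. Ye and Li [16] develop a block variant.

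The implementation in [17] departs from the theory there. It starts from a constant $\tau$ and periodically lowers it while the residual of the stationary equation remains large. This suggests a question: *how much identification time can be saved by giving up a constant factor in $\tau$?*

### 1.2 Contributions

We show that the answer is a staircase, whose steps are spaced by exactly the condition number.

| Range of $\tau L$ | Queries needed to identify a support |
|---|---|
| $(\kappa^{-1},1)$ | $n^{1+o(1)}$ |
| $(\kappa^{-2},\kappa^{-1})$ | $n^{1/2+o(1)}$ |
| $(\kappa^{-k},\kappa^{1-k})$ | $n^{1/k+o(1)}$ |

The upper bound (Theorem 3.1) combines the Newton system of [17] with a decreasing schedule for $\tau$. Apart from a term logarithmic in the initial gap, the method identifies a support in $O(n^{1/k})$ iterations. It needs no assumption on an underlying signal and no strict complementarity.

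The main result is the lower bound (Theorem 4.1). It applies to every deterministic method, even one that receives all derivatives and exact subspace minimizers. We are not aware of an earlier lower bound of this kind for (1.1).

Several ideas have precedents elsewhere. Balliu et al. [4] stop cascades in distributed local search by demanding a larger gain in each successive phase, and our schedule follows the same principle. The lower bound uses a resisting oracle in the sense of Nemirovski and Yudin [14]. Its dual formulation resembles the two-stiffness damage model of Francfort and Marigo [9], and the shift argument in Lemma 4.2 is a discrete version of the energy balance at a crack tip [15]. Lemma 4.3 is an online covering construction in the spirit of [2, 3]. Lower bounds for arbitrary-order oracles in smooth nonconvex optimization appear in [8]. They rely on rotation invariance, which (1.1) does not have.

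### 1.3 Organization and Notation

Section 2 fixes the optimality condition and the oracle model. Section 3 analyses the Newton method, Section 4 proves the lower bound, and Section 5 lists what remains open.

Let $\mathbb N_n:=\{1,\dots,n\}$. For $T\subseteq\mathbb N_n$, we write $\overline T$ for its complement and $x_T$ for the corresponding subvector. Submatrices of the Hessian are written $\nabla^2_{T,J}f$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\mathbb B(c,R)$ is a closed Euclidean ball. We set
$$x(T):=\operatorname{argmin}\{f(x):\operatorname{supp}(x)\subseteq T\}.$$

## 2 Optimality

### 2.1 $\tau$-stationary points

By [17, Lemma 2.1], $x$ is $\tau$-stationary exactly when $\nabla_if(x)=0$ and $|x_i|\ge\sqrt{2\tau\lambda}$ on its support, and $|\nabla_if(x)|\le\sqrt{2\lambda/\tau}$ elsewhere.

Replace $f$ by $f(\sqrt{2\lambda/L}\,\cdot)/(2\lambda)$ and $\tau$ by $\tau L$. We may then assume, as we do **until Theorem 4.2**, that
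$$L=1,\qquad \ell=1/\kappa,\qquad \lambda=1/2,\qquad 0<\tau<1.$$
The condition becomes

$$\begin{cases}\nabla_if(x)=0\ \text{ and }\ |x_i|\ge\sqrt\tau,& i\in\operatorname{supp}(x),\\ |\nabla_if(x)|\le1/\sqrt\tau,& i\notin\operatorname{supp}(x).\end{cases}\tag{2.1}$$

### 2.2 Oracle model

A deterministic method knows $n,\kappa,\tau$ and may compute without restriction. It learns about $f$ through two kinds of queries.

- A *point query* $x$ returns the germ of $f$ at $x$. This includes the value and every derivative that exists there.
- A *subspace query* $T$ returns $x(T)$ and the germ of $f$ at $x(T)$.

**Definition 2.1.** $Q_n(\tau)$ is the least number of queries with which some deterministic method, for every $f\in\mathcal F_n$, outputs a set $T$ such that $x(T)$ is $\tau$-stationary.

By (2.1), a point at $\ell_\infty$ distance less than $\sqrt\tau/2$ from a $\tau$-stationary point reveals the support of that point. Lower bounds on $Q_n(\tau)$ therefore also apply to approximating a $\tau$-stationary point to this constant accuracy.

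The next example shows that a small fixed $\tau$ does not by itself make the Newton iteration fast.

**Example 2.1.** Let $f(x)=\frac12x^\top Hx-\langle h,x\rangle$, where $H$ is tridiagonal with diagonal entries $1-2\eta$ and off-diagonal entries $-\eta$, and $\eta=(1-\ell)/4$. Then $f\in\mathcal F_n$. Put $b=1/\sqrt\tau$, $h_1=b$, and $h_i=(1-\eta)b$ for $i>1$. The unit-step Newton iteration for the stationary equation of [17] is
$$T\leftarrow\{i:|x_i-\tau\nabla_if(x)|\ge\sqrt\tau\},\qquad x\leftarrow x(T).$$
From $x=0$ it selects $T=\{1\}$. If $T=\{1,\dots,t\}$, then $x=x(T)$ is nonnegative because $H_{T,T}^{-1}$ is entrywise nonnegative. Hence $x_1\ge b$ and, inductively, $x_i\ge h_i+\eta x_{i-1}\ge b$ on $T$. It follows that $|\nabla_{t+1}f(x)|\ge b$, while $|\nabla_if(x)|<b$ for $i>t+1$. Exactly one index enters per step, so the iteration takes $n$ steps for every $\tau\in(0,1)$.

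## 3 Newton Method

Throughout this section, $k\ge1$ is an integer and $\tau<\kappa^{1-k}$.

### 3.1 Algorithm Design

Define
$$\sigma:=(\tau\kappa^{k-1})^{-1/(2k)}>1,\qquad \delta:=\frac{\tau(\sqrt\sigma-1)^2}{4\kappa^2},$$
and, for $1\le j\le k$,
$$\tau_j:=\kappa^{1-j}\sigma^{1-2j},\qquad \delta_j:=\delta n^{1-j/k}.$$
Put $\tau_{k+1}:=\tau$. Note that $\tau_1=1/\sigma$, $\tau_k=\sigma\tau$ and $\delta<1$.

The method keeps a point $x$ and a working set $S\supseteq\operatorname{supp}(x)$. Let $g:=\nabla f(x)$ and $z:=x-g$. In phase $j$, the entering set, the leaving set and the residual are

$$A:=\{i\notin S:z_i^2\ge1/\tau_j\},\qquad D:=\{i\in S:z_i^2<\tau_j\},\qquad \mathcal R_j:=\|g_{S\cup A}\|^2+|D|.\tag{3.1}$$

> **Algorithm 1: Newton method with decreasing $\tau$**
>
> Start from $x=x^0$, $S=\operatorname{supp}(x^0)$ and $j=1$. Repeat the following steps.
>
> **Step 1.** Compute (3.1). While $j\le k$ and $\mathcal R_j\le\delta_j$, increase $j$ by one and recompute (3.1).
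>
> **Step 2.** Set $T=(S\setminus D)\cup A$. Define $u$ and $w$, both zero on $\overline T$, by
> $$u_T=z_T,\qquad \nabla^2_{T,T}f(x)\,(w-x)_T=\nabla^2_{T,\overline T}f(x)\,x_{\overline T}-g_T.$$
>
> **Step 3.** Let $x^+$ be whichever of $u,w$ has the smaller value of $f$. Set $(x,S)\leftarrow(x^+,T)$.

Each iteration uses two point queries.

### 3.2 Identification and quadratic convergence

For $0<a\le1$, define the cost of changing the working set by
$$d_a(S,S'):=a^{-1}|S'\setminus S|-a|S\setminus S'|.$$
An index that enters and leaves, in either order, costs $a^{-1}-a\ge0$. Therefore

$$d_a(S,S'')\le d_a(S,S')+d_a(S',S'').\tag{3.2}$$

The first lemma bounds the decrease in one iteration from below.

**Lemma 3.1 (Descent).** An iteration in phase $j$ satisfies
$$2(f(x)-f(x^+))\ge(\sigma-1)\tau\,\mathcal R_j+d_{\sigma\tau_j}(S,T).$$

**Proof.** Put $G:=\|g_{S\cup A}\|^2$, so that $G\ge|A|/\tau_j$. Smoothness gives
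$$2(f(x)-f(u))\ge\|g\|^2-\|u-z\|^2=G-\|z_D\|^2\ge G-\tau_j|D|.$$
The right side equals
$$(1-1/\sigma)G+(\sigma-1)\tau_j|D|+\big(G/\sigma-\sigma\tau_j|D|\big).$$
The last bracket is at least $d_{\sigma\tau_j}(S,T)$. Now use $\tau\le\tau_j\le1/\sigma$ and $f(x^+)\le f(u)$. ∎

The second lemma bounds all future decrease from above.

**Lemma 3.2 (Remaining decrease).** Let $\mathcal R_j$ be the residual at $(x,S)$. If $\operatorname{supp}(x')\subseteq S'$, then
$$2(f(x)-f(x'))\le\frac{\kappa\sigma}{\sigma-1}\mathcal R_j+d_{\tau_j/(\kappa\sigma)}(S,S').$$

**Proof.** Apply strong convexity and complete the square in each coordinate. Since $x'_i=0$ on $S\setminus S'$,
$$2(f(x)-f(x'))\le\kappa\|g_{S\cup S'}\|^2-\frac1\kappa\sum_{i\in S\setminus S'}(x_i-\kappa g_i)^2.$$
By the definition of $A$,
$$\|g_{S\cup S'}\|^2\le\|g_{S\cup A}\|^2+|S'\setminus S|/\tau_j.$$
For $i\in S\setminus D$, Young's inequality gives
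$$(x_i-\kappa g_i)^2=(z_i-(\kappa-1)g_i)^2\ge\frac{\tau_j}\sigma-\frac{\kappa^2g_i^2}{\sigma-1}.$$
Combining these estimates,
$$2(f(x)-f(x'))\le\frac{\kappa\sigma}{\sigma-1}\|g_{S\cup A}\|^2+\frac{\kappa}{\tau_j}|S'\setminus S|-\frac{\tau_j}{\kappa\sigma}\big(|S\setminus S'|-|D|\big),$$
which implies the claim. ∎

The schedule is chosen so that the two set costs cancel between consecutive phases.

**Theorem 3.1 (Identification and convergence).** Let $f\in\mathcal F_n$, $\tau<\kappa^{1-k}$ and $\Delta:=f(x^0)-\min f$. There is a constant $C=C(\kappa,\tau,k)$ for which the following hold.

1. After at most $C\,(n^{1/k}+\log(1+\Delta/n))$ iterations, Algorithm 1 reaches $j=k+1$.
2. From then on $S$ is constant, and $x^*:=x(S)$ is $\tau$-stationary with support $S$.
3. The iterates converge to $x^*$. If $\nabla^2f$ is $M_*$-Lipschitz near $x^*$, then eventually
$$\|x^+-x^*\|\le\tfrac12\kappa^{3/2}M_*\|x-x^*\|^2.$$

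**Proof.** 1) In phase 1 we have $\sigma\tau_1=1$ and $d_1(S,T)=|T|-|S|$. By Lemma 3.1, the nonnegative quantity
$$\Phi:=2(f(x)-\min f)+|S|$$
decreases by at least $(\sigma-1)\tau\mathcal R_1$ per iteration. Strong convexity gives
$$\Phi\le\kappa\|g\|^2+n\le\kappa\mathcal R_1+(\kappa\sigma+1)n.$$
Thus $\Phi$, initially at most $2\Delta+n$, decreases geometrically until it is at most $2(\kappa\sigma+1)n$. Every iteration of phase 1 has $\mathcal R_1>\delta_1$, so only $O(n/\delta_1)=O(n^{1/k})$ further iterations can occur in this phase.

Now let $2\le j\le k$, and let $(\bar x,\bar S)$ be the pair at which phase $j-1$ ends. Suppose that $N$ iterations of phase $j$ lead to $(x,S)$. Lemmas 3.1 and 3.2, together with (3.2), give
$$N(\sigma-1)\tau\delta_j+d_{\sigma\tau_j}(\bar S,S)\le2(f(\bar x)-f(x))\le\frac{\kappa\sigma}{\sigma-1}\delta_{j-1}+d_{\tau_{j-1}/(\kappa\sigma)}(\bar S,S).$$
Since $\sigma\tau_j=\tau_{j-1}/(\kappa\sigma)$, the set costs cancel. Hence $N=O(\delta_{j-1}/\delta_j)=O(n^{1/k})$.

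2) Let phase $k$ end at $(\bar x,S)$. There $\mathcal R_k\le\delta<1$, so $A=D=\emptyset$ and $\|\nabla_Sf(\bar x)\|\le\sqrt\delta$. Consider any $x$ supported in $S$ with $f(x)\le f(\bar x)$. Strong convexity gives
$$\|x-\bar x\|\le2\kappa\sqrt\delta=\sqrt{\tau_k}-\sqrt\tau\le1/\sqrt\tau-1/\sqrt{\tau_k}.$$
The map $x\mapsto z=x-\nabla f(x)$ is nonexpansive. So at $x$ we have $|z_i|\ge\sqrt\tau$ on $S$ and $|z_i|<1/\sqrt\tau$ off $S$. Applied inductively to the iterates, this shows that $S$ never changes. Applied to $x(S)$, it gives (2.1).

3) On the fixed subspace, $u$ is a gradient step and $w$ is a Newton step. Since $f(x^+)\le f(u)$, the iterates converge to $x^*$. Near $x^*$, the usual Newton estimate is $\|w-x^*\|\le\frac12\kappa M_*\|x-x^*\|^2$. Finally, $f(x^+)\le f(w)$ implies $\|x^+-x^*\|\le\sqrt\kappa\,\|w-x^*\|$. ∎

## 4 Lower Bound

We build a loss while the method runs, so that every subspace minimizer it asks for violates (2.1). The starting loss is essentially $\frac12\|x-\mathbf 1\|^2$. For this loss, $x(T)$ has entries $1$ on $T$ and gradient entries of size $1$ off $T$.

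We add $k$ levels of perturbations. On some set of indices, each level either multiplies the gradient entries by almost $\sqrt\kappa$ or divides the nonzero entries by almost $\sqrt\kappa$. To withstand $K$ queries, this set must shrink by a factor of about $K$ per level. Thus $k$ levels fit into about $K^k$ coordinates.

### 4.1 Parameters and dual representation

Fix $k\ge1$ and $\tau\in(\kappa^{-k},1)$. Choose $\gamma\in(1,\sqrt\kappa)$ with $\gamma^k>1/\sqrt\tau$. In this section, implied constants depend only on $\kappa,k,\gamma$, and $n$ is sufficiently large. Set
$$m:=\big\lceil2^{\sqrt{\log_2n}}\big\rceil,\qquad\varepsilon:=1/m,\qquad K:=\lfloor n^{1/k}m^{-36}\rfloor,$$
$$N_j:=m^5(m^{31}K)^{k-j},\qquad M_j:=m^3KN_j,\qquad\rho_j:=m^6\sqrt{M_j}.$$
At level $j$, blocks will have $N_j$ indices, at most $M_j$ indices will be used, and cutoffs will have width $\rho_j$. We have

$$N_0\le n,\qquad N_{j-1}=m^{16}\rho_j^2,\qquad\sum_{l=j}^kM_l\le2\varepsilon^{28}N_{j-1}\qquad(1\le j\le k).\tag{4.1}$$

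Let $Y:=k\kappa^k+3$, $\Omega:=(-Y,Y)^n$, $\Omega':=[-Y-1,Y+1]^n$ and $\mu:=1-\ell$.

We encode each query by two vectors $r,\xi$. A point query $x$ has $r=\mathbf 1$ and $\xi=\mu x$. A subspace query $T$ has $\xi=0$, with $r_i=\kappa$ on $T$ and $r_i=1$ off $T$.

**Lemma 4.1 (Dual representation).** Let $W\in C^\infty(\Omega)$ be concave and tend to $-\infty$ at $\partial\Omega$. Then
$$f_W(x):=\frac\ell2\|x\|^2+\max_{y\in\Omega}\Big\{\frac{W(y)-\|y\|^2/2}{\mu}-\langle x,y\rangle\Big\}$$
is a $C^\infty$ member of $\mathcal F_n$. For each query, the system

$$\nabla_iW(y)=r_iy_i+\xi_i,\qquad i\in\mathbb N_n,\tag{4.2}$$

has a unique solution $y$, called the *dual point* of the query. The reply is determined by the germ of $W$ at $y$. For a subspace query,

$$x(T)_i=\kappa y_i\quad(i\in T),\qquad\nabla_if_W(x(T))=-y_i\quad(i\notin T).\tag{4.3}$$

**Proof.** System (4.2) characterizes the maximizer of a strongly concave function that tends to $-\infty$ at $\partial\Omega$. So it has a unique solution.

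The maximizer $y(x)$ in the definition of $f_W$ solves $\nabla W(y)=y+\mu x$ and is smooth by the inverse function theorem. Thus
$$\nabla f_W(x)=\ell x-y(x),\qquad\nabla^2f_W(x)=\ell I+\mu\big(I-\nabla^2W(y(x))\big)^{-1}.$$
This shows $f_W\in\mathcal F_n$. Since $y(\cdot)$ is continuous, the germ of $W$ at $y(x)$ determines the germ of $f_W$ at $x$.

For a subspace query with dual point $y$, put $x_i=(r_i-1)y_i/\mu$. This is $\kappa y_i$ on $T$ and zero elsewhere. Then $y(x)=y$ and $\nabla_Tf_W(x)=0$, so $x=x(T)$ and (4.3) follows. ∎

### 4.2 Chains

Let $(p,q)$ be either $(1,\kappa)$ or $(\kappa,1)$. The first choice will enlarge gradients off the support, and the second will shrink entries on it. Define the intervals
$$I_j(1):=[\gamma^j,\kappa^j],\qquad I_j(\kappa):=[\kappa^{-j},\gamma^{-j}].$$

For $1\le j\le k$, a *chain of level $j$* consists of a choice of $p$, a number $\zeta\in I_{j-1}(p)$, and disjoint blocks $B_1,\dots,B_h\subseteq\mathbb N_n$ of size $N_j$, where $h\ge m$. Its amplitude is $E:=\zeta(q/p-1)$. Note that $|E|$ lies between a positive constant and $\kappa^k$.

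Write $\bar y_b$ for the mean of $y$ over $B_b$, and put
$$u_b(y):=E(\bar y_b-\zeta/p)+\varepsilon.$$
Let $\Theta_h$ be the polytope of profiles $\theta\in\mathbb R^h$ such that, with $\theta_0:=1$ and $\theta_{h+1}:=0$,
$$0\le\theta_{b-1}-\theta_b\le\varepsilon,\qquad1\le b\le h+1.$$
The potential of the chain is

$$V(y):=N_j\min_{\theta\in\Theta_h}\sum_{b=1}^h\Big(\theta_bu_b(y)+\frac\varepsilon2\theta_b^2\Big).\tag{4.4}$$

Let $\theta(y)$ be the unique minimizer. We call block $b$ *idle at $y$* if $u_b(y)\ge0$.

**Lemma 4.2 (Properties of a chain).**

1. $V$ is concave and continuously differentiable. Its gradient equals $E\theta_b(y)$ on $B_b$ and vanishes outside the blocks. Moreover, $|V|=O(hN_j)$ on $\Omega'$, the gradient is $O(m)$-Lipschitz, and
$$\|\theta(y)-\theta(y')\|=O(mN_j^{-1/2})\|y-y'\|.$$
2. Suppose $h\ge h_0+m$ and all blocks $b>h_0$ are idle at $y$. Then $\theta_b(y)=0$ for $b\ge h_0+m$. Deleting the blocks $b>h_0+m$ changes neither $V(y)$ nor the remaining entries of $\theta(y)$.
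3. Suppose $\theta=\theta(y)$ has $\theta_h=0$ and, for some numbers $\pi_b\in[0,1]$,
$$\bar y_b=(\zeta+E\theta_b)\Big(\frac{\pi_b}p+\frac{1-\pi_b}q\Big)+O(\varepsilon),\qquad1\le b\le h.\tag{4.5}$$
Then some block has $\pi_b\ge\varepsilon$ and $\zeta+E\theta_b\in I_j(p)$.

**Proof.** 1) $V$ is a minimum of affine functions with a unique minimizer, which gives concavity and the gradient formula. The vector $\theta(y)$ is the projection of $-m\,u(y)$ onto $\Theta_h$, and
$$\|u(y)-u(y')\|\le|E|N_j^{-1/2}\|y-y'\|.$$
Both Lipschitz bounds follow. The bound on $|V|$ holds because $u_b=O(1)$ on $\Omega'$.

2) In any feasible profile, replace $\theta_b$ for $b>h_0$ by $\max\{0,\theta_{h_0}-(b-h_0)\varepsilon\}$. The new profile is feasible and no entry has increased. Since these blocks are idle, the objective has not increased either. By uniqueness, the minimizer has this form and vanishes from $h_0+m$ on. Finally, $\Theta_{h_0+m}$ embeds in $\Theta_h$ by appending zeros.

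3) Since $\theta_h=0$, the shifted profile $(1,\theta_1,\dots,\theta_{h-1})$ is feasible. Comparing it with $\theta$ in (4.4) gives

$$\sum_{b=1}^h(\theta_{b-1}-\theta_b)u_b(y)+\frac\varepsilon2\ge0.\tag{4.6}$$

By (4.5) and the identity $\zeta/p=(\zeta+E)/q$,
$$u_b(y)=E^2\Big(\frac{\pi_b\theta_b}p-\frac{(1-\pi_b)(1-\theta_b)}q\Big)+O(\varepsilon).$$
Let $s$ be the largest $\theta_b$ among blocks with $\pi_b\ge\varepsilon$, and let $s=0$ if there are none. Then $u_b(y)\le E^2G(\theta_b)+O(\varepsilon)$, where
$$G(t):=\begin{cases}t/p,&t\le s,\\-(1-t)/q,&t>s.\end{cases}$$
The function $G$ has total variation $O(1)$, and the $\theta_b$ partition $[0,1]$ with mesh at most $\varepsilon$. So (4.6) yields
$$\frac{s^2}{2p}-\frac{(1-s)^2}{2q}=\int_0^1G(t)\,dt\ge-O(\varepsilon).$$
Factoring the difference of squares gives
$$s\ge\frac{\sqrt p}{\sqrt p+\sqrt q}-O(\varepsilon)>0.$$
In particular, $s=\theta_b$ for some block with $\pi_b\ge\varepsilon$.

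The ratio $(\zeta+Et)/\zeta$ is affine in $t$. It equals $\sqrt{q/p}$ at $t=\sqrt p/(\sqrt p+\sqrt q)$ and $q/p$ at $t=1$. Since $\gamma<\sqrt\kappa$, its value at $s$ lies in $[\gamma,\kappa]$ if $p=1$, and in $[1/\kappa,1/\gamma]$ if $p=\kappa$. ∎

### 4.3 Cutoffs

Each chain will act only near the point where it was created, and it must not disturb earlier replies. We arrange this with a list of balls.

Fix $\rho>0$ and suppose that at most $K$ points of $\Omega$ arrive in turn. A ball of *rank* $a\ge1$ has radius $8^a\rho$. Starting from an empty list, we treat each arriving point $v$ as follows.

> **Covering rule.** If a listed ball contains $\mathbb B(v,3\rho)$, do nothing. Otherwise append a ball centered at $v$. Its rank is the least $a\ge1$ such that fewer than $m$ listed centers of rank $a$ lie within distance $3\cdot8^a\rho$ of $v$.

We name a listed ball by its center $c$ and write $R_c$ for its radius. Fix a smooth function $\beta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Define

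$$\chi_c(y):=\beta\Big(\frac{\|y-c\|-R_c}\rho\Big)\prod_{c'\text{ listed before }c}\Big[1-\beta\Big(\frac{\|y-c'\|-R_{c'}}\rho+1\Big)\Big].$$

This function is smooth and does not change when later balls are added.

**Lemma 4.3 (Online cover).**

1. Every radius is at most $m^4\rho$. Every point lies in at most $m^2$ of the balls $\mathbb B(c,\frac32R_c)$.
2. $\chi_c(y)=1$ if $c$ is the first listed ball containing $y$. Also, $\chi_c$ vanishes outside $\mathbb B(c,R_c+\rho)$ and on $\mathbb B(c',R_{c'}-\rho)$ for every earlier $c'$.
3. On $\Omega'$,
$$\|\nabla\chi_c\|=O(m^2/\rho),\qquad\|\nabla\chi_c\|_\infty=O(m^2/\rho^2),\qquad\|\nabla^2\chi_c\|=O(m^4/\rho^2).$$

**Proof.** 1) Two centers of rank $a+1$ are more than $8^{a+1}\rho-3\rho>6\cdot8^a\rho$ apart. Each has at least $m$ centers of rank $a$ within distance $3\cdot8^a\rho$, and these groups are disjoint. So there are at most $K/m^a$ centers of rank $a+1$. All ranks are therefore at most $\sqrt{\log_2n}+1\le m$, and all radii are at most $8m^3\rho\le m^4\rho$.

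Suppose a point lay in $m+1$ enlarged balls of rank $a$. The last of their centers would have had $m$ centers of rank $a$ within distance $3\cdot8^a\rho$, contrary to the rule. Summing over ranks gives the bound $m^2$.

2) This is immediate from the definition.

3) The factor belonging to a center $c'$ is locally constant unless $\big|\|y-c'\|-R_{c'}\big|\le\rho$. In that region $\|y-c'\|\ge7\rho$, and also $\|y-c'\|_\infty=O(1)$. So the factor's gradient has Euclidean norm $O(1/\rho)$ and maximum norm $O(1/\rho^2)$, and its Hessian has norm $O(1/\rho^2)$. All factors lie in $[0,1]$, and by 1) at most $m^2$ of them are not locally constant at any point. Apply the product rule. ∎

### 4.4 The resisting oracle

A *configuration* has, for each level $j=1,\dots,k$, a list of balls produced by the covering rule with $\rho=\rho_j$. Some of these balls carry a chain of level $j$. The blocks of level $j$ are pairwise disjoint and contain at most $M_j$ indices in total. Blocks of different levels may intersect. We mark the data of the chain on ball $c$ with the subscript $c$.

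Define
$$U_j:=\sum_{c\text{ carrying a level-}j\text{ chain}}\chi_cV_c,\qquad U:=\sum_{j=1}^kU_j.$$
Let $\widetilde U$ be the convolution of $U$ with a fixed smooth probability density supported in $\mathbb B(0,\varepsilon^4)$. Let $\omega$ be a smooth even convex function on $(-Y,Y)$ that vanishes on $[1-Y,Y-1]$ and tends to $+\infty$ at $\pm Y$. The configuration defines

$$W(y):=\sum_{i=1}^n\Big(y_i-\frac{\varepsilon^3}2y_i^2-\omega(y_i)\Big)+\widetilde U(y).$$

To describe its gradient, let $F_i^j(y):=\chi_c(y)E_c\theta_{c,b}(y)$ if $i$ lies in block $b$ of the level-$j$ chain on $c$. Let $F^j_i(y):=0$ if $i$ lies in no block of level $j$. Put
$$\varphi^0:=\mathbf 1,\qquad\varphi^j:=\mathbf 1+F^1+\dots+F^j.$$

**Lemma 4.4 (Uniform estimates).** In every configuration, $W$ satisfies the hypotheses of Lemma 4.1, and $\|\nabla U_j\|=O(\sqrt{M_j})$ on $\Omega'$. The dual point $y$ of any query satisfies

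$$r_iy_i+\xi_i+\omega'(y_i)=\varphi_i^k(y)+O(\varepsilon^3).\tag{4.7}$$

For a subspace query, this reduces to

$$r_iy_i=\varphi_i^k(y)+O(\varepsilon^3).\tag{4.8}$$

Finally, for all $y,y'\in\Omega'$ with $\|y-y'\|\le2m^4\rho_j$,

$$\|\varphi^{j-1}(y)-\varphi^{j-1}(y')\|_\infty=O(\varepsilon^3).\tag{4.9}$$

**Proof.** We work on $\Omega'$, with sums running over the chains of level $j$. Their blocks are disjoint, so Lemma 4.2 1) gives
$$\sum_c|V_c|=O(M_j),\qquad\sum_c|\langle\nabla V_c,e\rangle|=O(\sqrt{M_j})\quad\text{for every unit vector }e.$$
We have $\nabla U_j-F^j=\sum_cV_c\nabla\chi_c$. By Lemma 4.3 3), this vector has Euclidean norm $O(\varepsilon^4\sqrt{M_j})$ and maximum norm $O(\varepsilon^{10})$. In particular, $\|\nabla U_j\|=O(\sqrt{M_j})$.

Almost everywhere,
$$\nabla^2U_j=\sum_c\chi_c\nabla^2V_c+\sum_c\big(\nabla\chi_c\nabla V_c^\top+\nabla V_c\nabla\chi_c^\top+V_c\nabla^2\chi_c\big).$$
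The first sum is block diagonal and negative semidefinite, with norm $O(m)$. The second has norm
$$O\big(m^2\sqrt{M_j}/\rho_j+m^4M_j/\rho_j^2\big)=O(\varepsilon^4).$$
Hence $\nabla^2\widetilde U\preceq\varepsilon^3I$ on $\Omega$, and $W$ is concave. Its smoothness and boundary behavior are clear.

Since $\nabla U$ is $O(m)$-Lipschitz, $\|\nabla\widetilde U-\nabla U\|=O(\varepsilon^3)$ on $\Omega$. Substitution into (4.2) proves (4.7).

For a subspace query we have $\xi=0$, $y_i\omega'(y_i)\ge0$ and $|\varphi_i^k|\le1+k\kappa^k=Y-2$. So (4.7) forces $|y_i|\le Y-1$, where $\omega'$ vanishes. This proves (4.8).

By Lemmas 4.2 and 4.3, $F^l$ is $O(mN_l^{-1/2})$-Lipschitz from the Euclidean norm to the maximum norm. For $l<j$, (4.1) gives $\sqrt{N_l}\ge m^8\rho_j$. This proves (4.9). ∎

The oracle starts with empty lists and answers at most $K$ queries. We write $y^s$ for the dual point with which it answered query $s$.

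> **Algorithm 2: Reply in round $t$**
>
> For $j=1,\dots,k$ in this order, perform the following *stage*.
>
> **Step 1.** Let $v$ be the dual point of the query in the current configuration. Apply the covering rule to $v$ at level $j$.
>
> **Step 2.** If this creates a ball with center $c=v$, look for $p\in\{1,\kappa\}$, $\zeta\in I_{j-1}(p)$ and a *pool* $P\subseteq\mathbb N_n$ such that
> $$|P|\ge\tfrac12\varepsilon N_{j-1},\qquad|\varphi^{j-1}_i(c)-\zeta|\le j\varepsilon^2,\quad|pc_i-\zeta|\le j\varepsilon^2\quad(i\in P).\tag{4.10}$$
> If they exist, fix one choice and attach a chain with these data to $c$. It receives its first blocks in Step 3.
>
> **Step 3.** Append $m$ blocks to every level-$j$ chain with $\|v-c\|\le R_c+4\rho_j$. Choose each block $B$ inside the pool of its chain, disjoint from all existing blocks of levels $\ge j$, so that
> $$\frac1{N_j}\sum_{i\in B}|y_i-c_i|\le\varepsilon^2\quad\text{for all }y\in\{y^1,\dots,y^{t-1},v\}\cap\mathbb B(c,2R_c).\tag{4.11}$$
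>
> After stage $k$, let $y^t$ be the dual point of the query, and reply according to the current $f_W$.

**Lemma 4.5 (The oracle is well defined).** Step 3 can always be carried out, and each stage ends with a configuration. The point $v$ of stage $j$ in round $t$ satisfies $\|y^t-v\|\le\rho_j$.

**Proof.** By Lemma 4.3 1), a stage extends at most $m^2$ chains. Over $K$ rounds, level $j$ therefore uses at most $Km^3N_j=M_j$ indices.

By (4.1), at least $\varepsilon N_{j-1}/4$ indices of each pool are always available. For any $y$ in (4.11), Cauchy–Schwarz bounds the mean of $|y_i-c_i|$ over the available indices by
$$\frac{2m^4\rho_j}{\sqrt{\varepsilon N_{j-1}/4}}=4\varepsilon^{7/2}\le\varepsilon^2/2.$$
We use Hoeffding's inequality [10]: the mean of $N$ samples drawn without replacement from a population in $[0,2Y]$ exceeds the population mean by more than $a$ with probability at most $\exp(-Na^2/(2Y^2))$. Since $N_j\ge m^5$, a uniformly random available block fails (4.11) for a given $y$ with probability at most $\exp(-m/(8Y^2))<1/K$. There are at most $K$ points $y$, so a suitable block exists.

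From stage $j$ to the end of the round, only $U_j,\dots,U_k$ change. By Lemma 4.4, $\nabla W$ changes by $O(\sqrt{M_j})$ in norm. The map $y\mapsto(r_iy_i+\xi_i)_i-\nabla W(y)$ is $1$-strongly monotone. Its zero therefore moves by $O(\sqrt{M_j})$, which is at most $\rho_j$. ∎

Next we show that replies, once given, remain valid.

**Lemma 4.6 (Consistency).** After round $t$, the functions $U$ and $\varphi^1,\dots,\varphi^k$ never change on $\mathbb B(y^t,1)$. At the end of round $t$, every chain extended in that round has $\theta_h(y^t)=0$.

**Proof.** Fix a level $j$ and let $v$ be the point of stage $j$ in round $t$. By Lemma 4.5, $\mathbb B(y^t,1)\subseteq\mathbb B(v,2\rho_j)$. There are three kinds of chains.

**Case i)** *The chain is created after round $t$.* Some earlier ball $c'$ contains $\mathbb B(v,3\rho_j)$. Then $\mathbb B(y^t,1)\subseteq\mathbb B(c',R_{c'}-\rho_j)$, where the cutoff of the new chain vanishes.

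**Case ii)** *The chain exists in round $t$ but is not extended.* Then $\|v-c\|>R_c+4\rho_j$, and again its cutoff vanishes on $\mathbb B(y^t,1)$.

**Case iii)** *The chain is extended in round $t$.* By Lemma 4.2 2), it suffices to show that every block appended to it in round $t$ or later is idle on $\mathbb B(y^t,1)$. On this ball, a block mean differs from its value at $y^t$ by at most $N_j^{-1/2}\le\varepsilon^2$. So it is enough to prove

$$u_b(y^t)\ge\varepsilon-O(\varepsilon^2).\tag{4.12}$$

Both $v$ and $y^t$ lie in $\mathbb B(c,2R_c)$. For a block appended after round $t$, (4.12) follows directly from (4.10) and (4.11).

For a block $B_b$ appended in round $t$, the same two conditions give $u_b(v)=\varepsilon+O(\varepsilon^2)$. It remains to compare $v$ with $y^t$. Let $i\in B_b$ lie in no block of level $>j$ at the end of round $t$. By (4.1), this excludes only a fraction $O(\varepsilon^{28})$ of $B_b$.

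Put $\psi_i(a):=r_ia+\xi_i+\omega'(a)$, so that $\psi_i'\ge1$. When $v$ was computed, $i$ lay in no block of level $\ge j$. Applying (4.7) at that time and at the end of the round gives
$$\psi_i(v_i)=\varphi_i^{j-1}(v)+O(\varepsilon^3),\qquad\psi_i(y_i^t)=\varphi_i^{j-1}(y^t)+F_i^j(y^t)+O(\varepsilon^3).$$
The function $\varphi^{j-1}$ is the same in both equations. Hence (4.9) yields
$$\psi_i(y^t_i)-\psi_i(v_i)=F^j_i(y^t)+O(\varepsilon^3).$$
Since $E_cF_i^j\ge0$ and $\psi_i'\ge1$, we obtain $E_c(y_i^t-v_i)\ge-O(\varepsilon^3)$. Now average over $B_b$, using that the excluded coordinates are bounded. This gives $u_b(y^t)\ge u_b(v)-O(\varepsilon^3)$, which proves (4.12). ∎

### 4.5 Complexity of identification

The last lemma carries the gain of Lemma 4.2 3) through all $k$ levels.

**Lemma 4.7 (Amplification).** Let query $t$ be a subspace query. Put $y:=y^t$ and use the configuration at the end of round $t$. For each $j=0,\dots,k$, there are $p\in\{1,\kappa\}$, $\zeta\in I_j(p)$ and a set $P_j$ of at least $\varepsilon N_j$ indices such that

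$$r_i=p,\qquad|\varphi_i^j(y)-\zeta|\le j\varepsilon^2+O(\varepsilon^3)\qquad(i\in P_j).\tag{4.13}$$

**Proof.** For $j=0$, take $\zeta=1$ and let $p$ be the more frequent value among the $r_i$.

Assume the claim for $j-1$. By Step 1 and Lemma 4.5, some ball of level $j$ contains $y$. Let $c$ be the first such ball, so that $\chi_c(y)=1$. Suppose it was created in round $s\le t$, and let $\widehat\varphi$ be the function $\varphi^{j-1}$ in force at that moment.

The function $\varphi^{j-1}$ did not change during the rest of round $s$. So Lemma 4.6 gives $\widehat\varphi(y^s)=\varphi^{j-1}(y^s)$. Also, $\|c-y^s\|\le\rho_j$ and $\|y-y^s\|\le2m^4\rho_j$. Applying (4.9) in both configurations, we get

$$\|\widehat\varphi(c)-\varphi^{j-1}(y)\|_\infty=O(\varepsilon^3).\tag{4.14}$$

We first show that $c$ carries a chain. Take $p,\zeta,P_{j-1}$ from the induction hypothesis. Remove from $P_{j-1}$ the indices lying in blocks of levels $\ge j$, of which there are at most $2\varepsilon^{28}N_{j-1}$. Also remove the indices with $|y_i-c_i|>\varepsilon^3$, of which there are at most $m^6R_c^2\le\varepsilon^2N_{j-1}$. At least $\varepsilon N_{j-1}/2$ indices remain.

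For each remaining index, (4.8) and (4.14) show that both $pc_i$ and $\widehat\varphi_i(c)$ equal $\varphi_i^{j-1}(y)+O(\varepsilon^3)$. They are thus within $(j-1)\varepsilon^2+O(\varepsilon^3)\le j\varepsilon^2$ of $\zeta$. Hence (4.10) could be satisfied when $c$ was created, and $c$ received a chain.

The oracle may have chosen different data, so from now on $p,q,\zeta,E,\theta$ refer to the chain that $c$ actually carries. By (4.10), (4.14) and $\chi_c(y)=1$,

$$|\varphi_i^j(y)-\zeta-E\theta_b(y)|\le j\varepsilon^2+O(\varepsilon^3)\qquad(i\in B_b).\tag{4.15}$$

Let $\pi_b$ be the fraction of indices in $B_b$ with $r_i=p$. The other indices have $r_i=q$. On all but a fraction $O(\varepsilon^{28})$ of $B_b$ we have $\varphi_i^k=\varphi_i^j$. Therefore (4.8) and (4.15) imply (4.5).

The point $v$ of stage $j$ in round $t$ satisfies $\|v-c\|\le R_c+\rho_j$. So the chain was extended in this round, and $\theta_h(y)=0$ by Lemma 4.6. Lemma 4.2 3) now supplies a block with $\pi_b\ge\varepsilon$ and $\zeta+E\theta_b(y)\in I_j(p)$. Take this number as the new $\zeta$, and put $P_j:=\{i\in B_b:r_i=p\}$. Then (4.15) is the required estimate. ∎

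**Theorem 4.1 (Lower bound).** Let $\kappa>1$, $k\ge1$ and $\kappa^{-k}<\tau<1$. For all sufficiently large $n$,
$$Q_n(\tau)\ge n^{1/k}\,2^{-37\sqrt{\log_2n}}.$$
The bound holds already for $C^\infty$ losses with $f(0)-\min f=O(n)$.

**Proof.** Run a deterministic method with at most $K-1$ queries against Algorithm 2. Treat its output $T$ as one more subspace query, with dual point $y$. Let $W$ be the final function and put $f:=f_W$.

The mollifier has radius less than one. By Lemma 4.6, $W$ therefore agrees near each $y^t$ with the function used to answer query $t$. By Lemma 4.1, all replies are correct for $f$. So the method outputs $T$ when run on $f$.

Lemma 4.7 with $j=k$, together with (4.8), gives an index $i$ with
$$r_i=p,\qquad py_i=\zeta+O(\varepsilon^2),\qquad\zeta\in I_k(p).$$
If $p=1$, then $i\notin T$, and (4.3) gives
$$|\nabla_if(x(T))|\ge\gamma^k-O(\varepsilon^2)>1/\sqrt\tau.$$
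If $p=\kappa$, then $i\in T$, and (4.3) gives
$$0<x(T)_i\le\gamma^{-k}+O(\varepsilon^2)<\sqrt\tau.$$
In both cases (2.1) fails. Thus $Q_n(\tau)\ge K$, and $K\ge n^{1/k}2^{-37\sqrt{\log_2n}}$ for large $n$.

Finally, $-\nabla f(0)\in\Omega$, so $f(0)-\min f\le\frac\kappa2\|\nabla f(0)\|^2\le\frac\kappa2Y^2n$. ∎

We now return to general $L$ and $\lambda$ and combine the two bounds.

**Theorem 4.2 (The staircase).** Fix $0<\ell<L$, $\lambda>0$, an integer $k\ge1$, and $\tau$ with $\kappa^{-k}<\tau L<\kappa^{1-k}$. There is a constant $C=C(\kappa,\tau L)$ such that, for all sufficiently large $n$,
$$n^{1/k}\,2^{-37\sqrt{\log_2n}}\ \le\ Q_n(\tau)\ \le\ Cn^{1/k}.$$

**Proof.** Rescale as in Section 2.1. The lower bound is Theorem 4.1. For the upper bound, obtain $x^0=x(\mathbb N_n)$ with one subspace query and apply Theorem 3.1 with $\Delta=0$. ∎

**Remark 4.1.** The subspace query in this proof serves only to remove the dependence on the initial gap. On losses with $f(0)-\min f=O(n\lambda)$, which include the hard instances, Algorithm 1 started at $0$ attains $O(n^{1/k})$ with point queries alone.

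## 5 Conclusion

The worst-case time needed to identify a $\tau$-stationary support is a power of the dimension. Whenever $\log_\kappa(1/(\tau L))$ is positive and not an integer, the exponent is
$$\frac1{\lceil\log_\kappa(1/(\tau L))\rceil}.$$
Lowering $\tau$ during the run, a device used heuristically in [17], attains this exponent under a suitable schedule. Higher derivatives and exact subspace solves cannot improve it.

Three questions remain open. At a breakpoint $\tau L=\kappa^{-k}$, our results place the exponent only between $1/(k+1)$ and $1/k$. We do not know whether the factor $2^{O(\sqrt{\log n})}$ between the two bounds can be removed. Finally, the resisting oracle relies on determinism, so the complexity for randomized methods may be different.
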